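# UNIT-COST INDEL PARSIMONY IS APX-COMPLETE ON BINARY TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Indel Parsimony Problem asks for a cheapest history of insertions and deletions that explains the gaps of a given alignment on a given tree. Chindelevitch, Li, Blais and Blanchette proved it NP-complete on trees of unbounded degree and left open the case of binary trees with unit costs. We show that this case is NP-complete and APX-hard. The result holds for any fixed positive costs per insertion and per deletion that are independent of length and branch. It also holds when the shape of the tree is prescribed, for instance as a caterpillar or a complete binary tree. For unit costs we give two algorithms. The first is a linear-time 5-approximation on all trees, so the problem is APX-complete. The second solves the problem on binary trees in time $2^{O(K)}$ times a polynomial, where $K$ is the optimal number of events. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(K)$.

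*Keywords:* Indel parsimony; Ancestral sequences; NP-completeness; Approximation algorithms; Fixed-parameter tractability.

## 1. Background and Motivation

Before the nucleotides of an ancestral sequence can be estimated, one has to decide which columns of the alignment the ancestor possessed [2]. Parsimony answers this with a history containing as few insertions and deletions (indels) as possible. One event may affect many columns, so the columns cannot be handled separately.

Chindelevitch, Li, Blais and Blanchette [3] formalized this task as the Indel Parsimony Problem (IPP). Their main complexity result, Theorem 4.1 of [3], is that the IPP is NP-complete on trees of unbounded degree. The proof uses a star, and it reaches binary trees only by making events on internal branches prohibitively expensive. Their first open question concerns the basic setting: a binary tree on which every event costs one.

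In this paper, we answer that question and determine the complexity of the problem in three respects. Let $n$ be the number of sequences, $L$ the number of columns, and $K$ the optimal cost.

- **Hardness (Section 4).** For any fixed positive insertion and deletion costs, independent of length and branch, the IPP is NP-complete and APX-hard on binary trees. Under the Exponential Time Hypothesis (ETH), it has no $2^{o(n+L+K)}$-time algorithm. The reduction can be carried out on any sufficiently large phylogenetic tree.
- **Approximation (Section 5).** With unit costs, a solution of cost at most $5K$ can be found in time $O(nL)$ on every tree.
- **Exact solution (Section 6).** With unit costs, the IPP on binary trees can be solved in time $2^{O(K)}(nL)^{O(1)}$.

## 2. Related work

Fredslund et al. [4] gave an exact algorithm based on gap graphs, and Chindelevitch et al. [3] gave an integer programming formulation with a rounding heuristic. The exact methods take exponential time in the worst case, and no approximation bound was proved for the heuristic. Snir and Pachter [12] computed parsimonious indel histories in time linear in the alignment length and exponential in the number of species.

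The case in which only deletions are allowed was treated in [3]. Moutet, Rivals and Pardi [8] recently studied it in depth, showing how to find one optimum in polynomial time and how to obtain all optima. Mrzik et al. [9] survey current methods. We know of no earlier hardness result for unit costs on binary trees, and of no earlier constant-factor approximation for the IPP.

Several of our ingredients come from this literature. The rows that encode vertices in our reduction are the interval sequences of [3]. The new parts are a way to synchronize their choices across an arbitrary tree whose internal edges are cheap, and a way to keep the total cost linear. The propagation rule in Section 5 adapts the bottom-up approach to the deletion-only case [3, 8]. The dynamic program that finishes the algorithm of Section 6 is of the same kind as that of [12].

## 3. Problem definition

We use the model of [3], written in terms of sets. A *phylogenetic tree* $T$ is a rooted tree whose internal nodes have at least two children. It is *binary* if they all have exactly two. Each leaf $v$ has a *row* $A_v$, the set of columns in which its sequence has a nucleotide. Every row also contains two *sentinel* columns, $0$ and $L+1$.

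### 3.1. *Basic definitions*

**Definition 1 (Forced columns and solutions).** A column is *forced* at a node $v$ if $v$ lies on the path between two leaves, possibly equal, whose rows contain it. Let $F_v$ be the set of columns forced at $v$. A *solution* gives each internal node $v$ a set of columns $A_v\supseteq F_v$, called its *label*. The label of a leaf is its row.

The *support* of a column is the set of nodes whose labels contain it. A labelling is *connected* if every nonempty support is connected. A connected labelling that agrees with the rows is always a solution.

**Definition 2 (Anchors, segments and events).** Let $u$ be the parent of $v$.

- The *anchors* of the edge $uv$ are the elements of $A_u\cap A_v$.
- A *segment* is an open interval $(a,b)$ between consecutive anchors.
- A segment carries one *deletion* if it meets $A_u$, and one *insertion* if it meets $A_v$. It may carry both.

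Insertions and deletions are called *events*. An event is *inside* an interval if its segment is contained in that interval.

**Definition 3 (Costs).** For positive integers $\beta,\gamma$, the *$(\beta,\gamma)$-cost model* charges $\beta$ per insertion and $\gamma$ per deletion. The total charge on $uv$ is $d(A_u,A_v)$. The *unit-cost model* is the case $\beta=\gamma=1$, in which $d$ is symmetric.

### 3.2. *Properties of the indel distance*

**Lemma 3.1.** *Let $a<i<b$. Suppose that $a$ and $b$ belong to every label on the path from $x$ to $y$, and that $i\in A_x\setminus A_y$. Then an edge of this path has an event inside $(a,b)$. If $y$ is a descendant of $x$, the event can be taken to be a deletion.*

**Proof.** Take the first edge of the path on which $i$ disappears. Both $a$ and $b$ are anchors there, so the segment containing $i$ lies in $(a,b)$. □

**Lemma 3.2.** *Every solution can be made connected without increasing its cost.*

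**Proof.** All leaves in the support of a column lie in one component of that support. Remove the column from each component that has no leaf. On an edge within such a component, two segments merge. On an edge leaving it, a segment loses an inserted or deleted column. Neither change increases the number of insertions or of deletions. □

Our results therefore hold whether or not solutions are required to be connected. The next lemma is a form of Theorem 3.1 of [3].

**Lemma 3.3.** *If labels $X,Y,Z$ satisfy $X\cap Z\subseteq Y$, then $d(X,Z)\le d(X,Y)+d(Y,Z)$.*

**Proof.** Apply Lemma 3.1 to the path labelled $X,Y,Z$. Each deletion from $X$ to $Z$ yields a deletion inside its segment on one of the two edges, and distinct segments yield distinct deletions. Insertions are symmetric. □

### 3.3. *The Indel Parsimony Problem*

INDEL PARSIMONY PROBLEM (IPP)

**Given:** A phylogenetic tree with a row at each leaf.

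**Find:** A solution minimizing the sum of $d(A_u,A_v)$ over all edges.

The minimum is denoted by $K$. The decision version asks whether $K$ is at most a given number.

## 4. Computational complexity on binary trees

Call a sequence of phylogenetic trees $T_1,T_2,\dots$ a *regular family* if $T_N$ can be constructed in time polynomial in $N$ and has at least $N$ and at most $O(N)$ leaves. Binary caterpillars, complete binary trees and stars are examples.

**Theorem 4.1.** *Fix positive integers $\beta,\gamma$ and a regular family. Under the $(\beta,\gamma)$-cost model, the IPP restricted to the trees of this family is NP-complete and APX-hard. Unless the ETH fails, it cannot be solved in time $2^{o(n+L+K)}$. In particular, these statements hold for unit costs on binary trees.*

**Proof.** See Appendix A. □

Thus, although the deletion-only problem is polynomial, no fixed finite penalty on insertions makes the problem easy. Hardness also passes to the edge-dependent affine model of [3], which contains ours as a special case.

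## 5. A constant-factor approximation

The algorithm inserts each column at the highest node where it is forced. It then lets columns travel down the tree beyond the nodes where they are forced, so that they can share deletions.

### 5.1. *The algorithm*

The nodes at which a column is forced form a subtree. If this subtree is nonempty, the column is *born* at its highest node.

**Definition 4 (Slots).** Let $u$ be the parent of $v$. A *slot* $(v;a,b)$ is an open interval $(a,b)$ between consecutive elements of $F_u\cap F_v$. It is

- a *birth slot* if it meets $F_v$, that is, if it contains a column born at $v$;
- a *source slot* if it meets $F_u$.

In any solution, each segment of $uv$ lies in exactly one slot of $v$.

**Algorithm: CloseSlots**

*Initialization:* Close all birth slots and all slots of leaves.

*Upward pass:* Visit the non-root nodes $v$ in post-order, and let $u$ be the parent of $v$. Whenever $(v;a,b)$ is closed and is not a source slot, and $(u;a,b)$ is a slot, close $(u;a,b)$.

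*Downward pass:* At the root $r$, set $\hat A_r=F_r$. For each child $v$ of $u$, set
$$\hat A_v=F_v\cup\{i\in\hat A_u : i\text{ lies in no closed slot of }v\}.$$

All slots of a leaf are closed, so each leaf receives its own row. Hence $\hat A$ is a solution. It is connected, and a column occurs only at or below the node where it is born. Computing the sets $F_v$ and running both passes takes time $O(nL)$.

### 5.2. *Analysis*

Let $n_b$ be the number of birth slots and $n_s$ the number of closed source slots.

**Lemma 5.1.** *The solution $\hat A$ has $n_b$ insertions and $n_s$ deletions.*

**Proof.** Let $u$ be the parent of $v$. A slot of $v$ that is not closed misses $F_v$. Thus $\hat A_u$ and $\hat A_v$ agree on it, and it contains no event.

Within a closed slot $(v;a,b)$, the elements of $\hat A_v$ are born at $v$ and are absent from $\hat A_u$. This slot is therefore a segment, and it carries an insertion exactly when it is a birth slot. If it is a source slot, it carries a deletion.

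Suppose that it is not a source slot, so that $(a,b)$ misses $F_u$. We show that $(a,b)$ misses $\hat A_u$. This is clear if $u$ is the root. Otherwise $(a,b)$ lies in a slot $\sigma$ of $u$. If $\sigma=(a,b)$, the upward pass closes $\sigma$. If not, $\sigma$ contains $a$ or $b$. Both belong to $F_u$, so $\sigma$ is a birth slot and is again closed. In either case $\hat A_u\cap(a,b)=F_u\cap(a,b)=\emptyset$. □

Fix a connected optimal solution $A$, with $I$ insertions and $D$ deletions.

**Lemma 5.2.** $n_s\le n_b+D$.

**Proof.** Trace a closed source slot $(v;a,b)$ back through the upward pass. This gives a downward path $v=v_0,\dots,v_h=w$ with three properties: every $(v_l;a,b)$ is a slot, none with $l\ge1$ is a source slot, and $(w;a,b)$ was closed at initialization. Fix one such *chain* of slots for each closed source slot. Different chains are disjoint, since the top of a chain is recovered from any of its slots by moving up to the first source slot with the same endpoints.

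At most $n_b$ chains end in a birth slot. Any other chain ends at a leaf $w$ whose row misses $(a,b)$. The label of the parent $u$ of $v$ meets $(a,b)$, and $a,b$ are forced along the path from $u$ to $w$. By Lemma 3.1, $A$ has a deletion in a slot of the chain. There are therefore at most $D$ such chains. □

**Lemma 5.3.** $n_b\le 2I+2D$.

**Proof.** A *break* consists of an edge from a parent $u$ to a child $v$ and two consecutive elements $p<q$ of $A_u$, such that $p,q$ are neither consecutive elements of $A_v$ nor both absent from $A_v$. We call $q$ its *head*.

If both $p$ and $q$ are in $A_v$, then $(p,q)$ is a segment carrying an insertion. If only one is in $A_v$, the pair is the left or the right boundary of a deletion. Hence there are at most $I+2D$ breaks.

Consider a birth slot $(w;a,b)$, and let $i$ be its leftmost column born at $w$. Different birth slots give different columns $i$. It suffices to show that $i$ is the first inserted column of an insertion or the head of a break.

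Let $t$ be the highest node in the support of $i$, and let $p$ be the predecessor of $i$ in $A_t$. If $t$ has a parent whose label contains $p$, then $i$ is the first column of an insertion on the edge above $t$.

Otherwise $t$ is also the highest node in the support of $p$. Suppose that $i$ is the head of no break. By induction downward from $t$, at every node the columns $p,i$ are consecutive or both absent. Here connectedness ensures that absent columns do not reappear. The two columns thus have the same support, hence the same leaves, and $p$ too is born at $w$.

Since $p,i$ are consecutive in $A_w$ and $a\in A_w$, we have $p\ge a$. Since $a$ is not born at $w$, we have $a<p<i$. This contradicts the choice of $i$. □

**Theorem 5.4.** *On every phylogenetic tree, CloseSlots runs in time $O(nL)$ and returns a solution of cost at most $5K$ under the unit-cost model. Under the $(\beta,\gamma)$-cost model, the cost is at most $5K\max(\beta,\gamma)/\min(\beta,\gamma)$.*

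**Proof.** By Lemmas 5.1–5.3, the output has at most $2n_b+D\le4I+5D$ events, while $K\ge\min(\beta,\gamma)(I+D)$. □

Together with Theorem 4.1, this gives the following.

**Corollary 5.5.** *For fixed positive integers $\beta,\gamma$, the IPP under the $(\beta,\gamma)$-cost model is APX-complete on binary trees and on every regular family.*

## 6. An exact divide-and-conquer algorithm

In this section the tree is binary and costs are unit. We cut the instance into independent pieces with $O(K)$ leaves each.

First suppress the root, joining its two children by an edge. By Lemmas 3.2 and 3.3, the optimum does not increase. It does not decrease either, because the root can be restored at no cost with the label of one of its children. As $d$ is symmetric, we may now work with an unrooted tree whose internal nodes have degree three. We use two rules.

1. Suppose that an internal node $s$ is adjacent to two leaves with the same row $R$. Remove these leaves and make $s$ a leaf with row $R$.
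2. Suppose that adjacent internal nodes $s,s'$ are each adjacent to a leaf with row $R$, and that $F_s=F_{s'}=R$. Remove these two leaves and the edge $ss'$. Make $s$ and $s'$ leaves with row $R$ in the two resulting trees.

**Lemma 6.1.** *Each rule preserves the total optimal cost, and optimal solutions of the resulting instances combine into an optimal solution of the original one.*

**Proof.** In Rule 1 we also have $F_s=R$, since a column forced at $s$ occurs in at least two of the three directions from $s$. In either rule, let $t$ be the remaining neighbour of $s$. Every solution has $R\subseteq A_s$, so Lemma 3.3 gives
$$d(A_t,R)\le d(A_t,A_s)+d(A_s,R).$$
The right-hand side is already paid on $ts$ and on one removed pendant edge. The same holds at $s'$ in Rule 2. Hence some optimal solution has $A_s=R$, and also $A_{s'}=R$ in Rule 2. In such a solution the removed edges cost nothing.

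It remains to check that the forced sets on the side of $t$ are unchanged. Consider a column that occurs at a leaf on that side. It occurs at a leaf beyond $s$ exactly when it is forced at $s$, that is, exactly when it belongs to $R$. Replacing everything beyond $s$ by the row $R$ therefore changes no forced set. The same argument applies to $s'$. □

**Lemma 6.2.** *If neither rule applies to an instance with $n\ge4$ leaves and optimum $K$, then $n\le4K-3$.*

**Proof.** Let $c$ internal nodes be adjacent to two leaves, and $p$ to exactly one, so that $n=2c+p$. In the tree formed by the internal nodes, these are the nodes of degree one and two. The $p$ nodes of degree two form at most $2c-3$ paths. They therefore contain at least $(p-2c+3)/2$ disjoint adjacent pairs.

Take an optimal solution. An edge without events has equal labels at its ends. Each of the $c$ nodes has an event on one of its pendant edges, since otherwise Rule 1 applies.

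Each chosen pair $s,s'$ has an event on $ss'$ or on one of its two pendant edges. Otherwise the four labels equal some $R$. Then $R\subseteq F_s\subseteq A_s=R$, and likewise at $s'$, so Rule 2 applies.

All these edges are distinct. Hence $K\ge c$ and $K\ge c+(p-2c+3)/2=(p+3)/2$, which gives $2c+p\le4K-3$. □

**Theorem 6.3.** *The unit-cost IPP on binary trees can be solved in time $2^{O(K)}(nL)^{O(1)}$. Unless the ETH fails, it cannot be solved in time $2^{o(K)}(nL)^{O(1)}$.*

**Proof.** Each rule removes edges, so the rules can be applied exhaustively in polynomial time. Each resulting piece has optimum at most $K$, and hence at most $\max(3,4K-3)$ leaves.

Solve a piece with $n'$ leaves by dynamic programming over the columns, from left to right. Orient its edges arbitrarily. A state has two bits per edge, recording whether the current segment already carries an insertion and whether it already carries a deletion. For the next column, try all assignments to the internal nodes that respect the forced sets. An anchor resets both bits of its edge. An inserted or deleted column sets the corresponding bit, at cost one if that bit was not yet set. This takes time $2^{O(n')}L$.

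Lemma 6.1 combines the solutions of the pieces. The lower bound follows from Theorem 4.1. □

## 7. Conclusion and future work

On binary trees with unit costs, indel parsimony is NP-complete and APX-complete. It can be solved in time single-exponential in the number of events, and under the ETH this is optimal up to the constant in the exponent. Some questions are not settled here:

- What is the best approximation ratio achievable in polynomial time? We do not claim that 5 is tight, even for CloseSlots.
- What is the complexity on binary trees for a fixed affine penalty with a positive cost per nucleotide? Our reduction uses costs that are independent of length.
- Does the linear relaxation of [3] have a bounded integrality gap?

## Appendix A. Hardness proof for the IPP

We reduce from the following problem.

VERTEX COVER ON CUBIC GRAPHS

**Given:** A 3-regular graph $G=(V,E)$ with $m$ vertices.

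**Find:** A vertex cover of minimum size $\tau(G)$.

This problem is NP-hard [5] and APX-hard [1], and it has no $2^{o(m)}$-time algorithm unless the ETH fails [6, 7]. Statements for maximum degree three transfer to 3-regular graphs by padding. For each missing edge at a vertex, join that vertex to the subdivision vertex of a new $K_4$ with one subdivided edge. Each copy raises $\tau$ by exactly three.

The proof has three stages. We arrange the graph along a line, select a suitable part of the tree, and build an alignment from the two. Throughout, let
$$k=\lceil\beta/\gamma\rceil-1,\qquad g=\beta-k\gamma .$$
Then $0<g\le\min(\beta,\gamma)$. For unit costs, $k=0$ and $g=1$.

### A.1. *Items and windows*

Let $G'$ be obtained from $G$ by replacing each edge $e=uv$ with a path $u,(u,e),(v,e),v$. Its $4m$ vertices are called *items*. We use the following observation of Poljak [10].

**Lemma A1.** *We have $\tau(G')=\tau(G)+|E|$. A cover $U$ of $G'$ yields in polynomial time a cover of $G$ of size at most $|U|-|E|$.*

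**Proof.** A cover of $G$ extends to $G'$ by adding one middle vertex per path. Conversely, $U$ contains a middle vertex of each path, and it contains both if it contains neither end. In that case, exchange one of them for an end. Then discard all middle vertices. □

A *window* is a small set of items. We define a linearly ordered list of windows. Order $E$ arbitrarily, and list the windows $W_e=\{(u,e),(v,e)\}$, for $e=uv$, in that order. For each vertex $v$, with incident edges $e_1<e_2<e_3$, add

- $P_v=\{v,(v,e_1),(v,e_2)\}$, anywhere between $W_{e_1}$ and $W_{e_2}$;
- $Q_v=\{v,(v,e_3)\}$, after all windows of the other two kinds.

Each item lies in exactly two of these *main* windows. It *opens* in the earlier one and *closes* in the later one. Finally, for each item $s$, place $k$ *auxiliary* windows $\{s\}$ anywhere between its two main windows.

The columns are, from left to right: the sentinel $0$, a column $\lambda$, one block per window, a column $\rho$, and the sentinel $L+1$. The block of $W$ consists of a *guard* $p_W$, one *marker* $x_{W,s}$ for each $s\in W$, and a guard $q_W$. Thus $L=O(m)$.

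In $P_v$ the markers appear in the order $(v,e_2),(v,e_1),v$. In a window with two items, an item that opens there comes last if there is one. Otherwise the order is arbitrary.

An item $s$ *shadows* $t$ in a main window $W$ if either

- $s$ opens in $W$ and $p_W<x_{W,t}<x_{W,s}$; or
- $s$ closes in $W$ and $x_{W,s}<x_{W,t}<q_W$.

**Lemma A2.** *Two items are adjacent in $G'$ if and only if one shadows the other in some window. Each main window has an item, its* centre, *that covers all edges of $G'$ within that window.*

**Proof.** The edges of $G'$ are the pairs $W_e$, the pairs $Q_v$, and the two pairs in each $P_v$ that contain $v$.

In a window with two items, either the last item opens and shadows the first, or both close and the first shadows the last. Either item serves as the centre.

In $P_v$, the item $v$ opens and shadows the other two. The item $(v,e_1)$ closes and shadows only $v$. The item $(v,e_2)$ opens and shadows nothing. The centre is $v$. □

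### A.2. *A core in every tree*

Let $C$ be a subtree of $T$ consisting of internal nodes. A *branch* is a component of $T-C$ together with the edge joining it to $C$. The end of that edge in $C$ is the *attachment node* of the branch.

The *tips* of $C$ are its nodes of degree one in $C$. If $C$ is a single node, that node counts as two tips. Every node of $C$ lies on a path between two different tips. We call $C$ a *core* if two branches attached at each tip have been *reserved*, all of them distinct. The other branches are *free*.

**Lemma A3.** *In a phylogenetic tree with $n\ge5$ leaves, a core with at least $(n-2)/5$ free branches can be found in polynomial time.*

**Proof.** If the root has degree two, suppress it for now. All internal nodes then have degree at least three. Let $C_0$ be the tree they form. If $C_0$ has at most two nodes, it is a core with $n-4\ge(n-2)/5$ free branches.

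Otherwise let $C_0$ have $h$ tips. Each is adjacent to at least two leaves, so $C_0$ is a core with $n-2h$ free branches.

Obtain a second core $C_1$ by repeatedly removing a tip whose neighbour has degree at least three in the current subtree, until there is none. This creates no new tips and leaves at least three nodes. If $r$ tips are removed, they give $r$ free branches.

Each of the $h-r$ remaining tips has a neighbour of degree two in $C_1$, and a free branch is attached to that neighbour. Two tips share this neighbour only when $C_1$ is a path on three nodes. So $C_1$ has at least $\max(r,h-r-1)\ge(h-1)/2$ free branches.

Since $(n-2h)+4\cdot(h-1)/2=n-2$, one of the two cores meets the bound. Finally, restore a suppressed root. It joins the core if it subdivides a core edge, and it joins a branch otherwise. □

### A.3. *The alignment*

Let $T$ be any phylogenetic tree with $n\ge20m+7$ leaves. By Lemma A3 it has a core $C$ with at least $4m+1$ free branches. Give each item $s$ its own free branch not containing the root, and let $c_s$ be its attachment node. All nodes of this branch are descendants of $c_s$. The branches not given to items are called *fillers*.

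For each window $W$ and each $s\in W$, choose two different tips whose path contains $c_s$. Let $\Theta_W$ be the set of tips chosen for $W$, so that $2\le|\Theta_W|\le6$. Let $C_W$ be the subtree they span. It contains $c_s$ for every $s\in W$.

All leaves of a branch receive the same row. Apart from the sentinels, the rows are as follows.

- If $s$ opens in $W$ and closes in $W'$, its branch receives $p_W$, $q_{W'}$ and all $k+2$ markers of $s$.
- The two reserved branches of a tip $t$ receive, respectively,
$$\{\lambda\}\cup\{q_W:t\in\Theta_W\}\qquad\text{and}\qquad\{p_W:t\in\Theta_W\}\cup\{\rho\}.$$
- Each remaining branch receives $\{\lambda\}$.

The reserved branches ensure the following property.

$(\ast)$ *The columns $\lambda,\rho$ are forced throughout $C$, and the guards $p_W,q_W$ are forced throughout $C_W$.*

For a filler $B$, let $j_B$ be the number of non-sentinel columns in its row. Exactly $j_B$ of the intervals between consecutive elements of this row contain a column. By $(\ast)$, each of these intervals contains a column forced at the attachment node. Indeed, for a row containing $\lambda$, the interval ending at $q_W$ contains $p_W$, and the last interval contains $\rho$. Rows containing $\rho$ are symmetric.

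Let $\kappa_B$ be the least cost, on the edges of $B$, of a history of a single column that is present at the attachment node and absent at all leaves of $B$. Here each gain from parent to child costs $\beta$ and each loss costs $\gamma$. Sankoff's algorithm [11] computes $\kappa_B$, and $\kappa_B\le\max(\beta,\gamma)$. It equals $\gamma$ unless $B$ contains the root. Put
$$K_0=4m(k+3)\gamma+\sum_{\text{fillers }B}\kappa_B\,j_B .$$
There are at most $n$ fillers, and each of the $O(m)$ windows contributes at most twelve guards to their rows. Hence $K_0=O(n)$.

### A.4. *Correctness of the reduction*

**Lemma A4.** *A vertex cover $U$ of $G'$ gives a solution of cost $K_0+g|U|$.*

**Proof.** Let $Z$ consist of all columns except the markers of items in $U$. Label every core node with $Z$. Label every node of an item's branch with the row of that branch.

In a filler $B$, take a single-column history of cost $\kappa_B$. Discarding the components of its support that miss the attachment node does not raise its cost, so assume that its support is connected. Label the nodes of this support with $Z$, and the other nodes with the row of $B$.

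The resulting labelling is connected and is therefore a solution. Core edges cost nothing. A filler $B$ costs $\kappa_Bj_B$, since its row is contained in $Z$ and differs from $Z$ in exactly $j_B$ segments.

Consider an item $s$ that opens in $W$ and closes in $W'$. Only the first edge of its branch has events.

If $s\in U$, the anchors on this edge are $0,p_W,q_{W'},L+1$. All three segments carry a deletion, and the middle one also carries an insertion. The cost is $3\gamma+\beta=(k+3)\gamma+g$.

If $s\notin U$, its row is contained in $Z$, so there is no insertion. By Lemma A2, all items shadowed by $s$ are in $U$. Hence the segments $(p_W,x_{W,s})$ and $(x_{W',s},q_{W'})$ miss $Z$. The two outer segments and the $k+1$ segments between consecutive markers carry one deletion each. The cost is $(k+3)\gamma$. □

**Lemma A5.** *From a solution of cost $M$, one can compute in polynomial time a vertex cover $U$ of $G'$ with $K_0+g|U|\le M$.*

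**Proof.** We bound separately the costs of the fillers, the item branches and the core. Their edge sets are disjoint.

*Fillers.* Every column in the row of a filler $B$ also occurs outside $B$, so it is an anchor on all edges of $B$. Each of the $j_B$ intervals considered above contains a column that is present at the attachment node and absent at the leaves of $B$. Every gain or loss of that column gives an event of the same type inside the interval. These events cost at least $\kappa_B$. Thus $B$ costs at least $\kappa_Bj_B$.

*Item branches.* Let $s$ open in $W$ and close in $W'$. Take a downward path $\pi$ from $c_s$ to a leaf of its branch. The guards $p_W,q_{W'}$ occur at this leaf and outside the branch, so they are forced along $\pi$. By $(\ast)$, the columns
$$\lambda\in(0,p_W),\qquad q_W\in(p_W,q_{W'}),\qquad \rho\in(q_{W'},L+1)$$
are present at $c_s$. They are absent at the leaf, so Lemma 3.1 gives three distinct deletions on $\pi$. If $\pi$ also has an insertion, the branch costs at least $3\gamma+\beta=(k+3)\gamma+g$.

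Suppose instead that $\pi$ has no insertion. Then all markers of $s$ are present along all of $\pi$. Between two consecutive markers of $s$ lies the right guard of the earlier marker's window. This guard is forced at $c_s$ and absent at the leaf. Lemma 3.1 gives a deletion inside each of these $k+1$ intervals, in addition to the two outer deletions. The branch therefore costs at least $(k+3)\gamma$.

If moreover $A_{c_s}$ meets $(p_W,x_{W,s})$ or $(x_{W',s},q_{W'})$, there is a further deletion inside that interval. The cost is then at least $(k+4)\gamma\ge(k+3)\gamma+g$.

Call $s$ *bad* if its branch costs at least $(k+3)\gamma+g$, and *good* otherwise. We have shown that the branch of a good item $s$ costs at least $(k+3)\gamma$, and that

(i) every marker of $s$ belongs to $A_{c_s}$;

(ii) if $s$ shadows $t$ in a window $W$, then $x_{W,t}\notin A_{c_s}$.

*The core.* Call a main window $W$ *bad* if some core edge has an event inside $(p_W,q_W)$. These intervals are disjoint, and every event costs at least $g$. So the core costs at least $g$ times the number of bad windows.

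Let $U$ consist of the bad items and the centres of the bad windows. Adding the three bounds gives $K_0+g|U|\le M$.

To see that $U$ is a cover, take an edge $st$ of $G'$ whose ends are both good. By Lemma A2, we may assume that $s$ shadows $t$ in a window $W$. By (i) and (ii), $x_{W,t}\in A_{c_t}\setminus A_{c_s}$. The path from $c_t$ to $c_s$ lies in $C_W$, where both guards of $W$ are forced. By Lemma 3.1, $W$ is bad. Its centre belongs to $U$ and covers $st$. □

Lemmas A1, A4 and A5 give the following statement, which holds for each individual tree.

**Theorem A6.** *Fix positive integers $\beta,\gamma$. Given a cubic graph $G$ with $m$ vertices and any phylogenetic tree with $n\ge20m+7$ leaves, one can construct in polynomial time an alignment on that tree with $O(m)$ columns, and a number $K_0=O(n)$, such that*
$$K=K_0+g\,\bigl(|E|+\tau(G)\bigr).$$
*Any solution of cost $K+x$ yields in polynomial time a vertex cover of $G$ of size at most $\tau(G)+x/g$.*

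**Proof of Theorem 4.1.** The decision problem is in NP, since a labelling can be checked and scored in polynomial time. Apply Theorem A6 to the tree $T_{20m+7}$ of the family. The formula for $K$ proves NP-hardness.

For this tree, $n$, $L$ and $K$ are all $O(m)$. A cubic graph has $\tau(G)\ge m/2$, so $K=O(\tau(G))$. Together with the last sentence of Theorem A6, this makes the construction an L-reduction and proves APX-hardness.

Finally, a $2^{o(n+L+K)}$-time algorithm would compute $\tau(G)$ in time $2^{o(m)}$, contradicting the ETH. □
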